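# The Backup Complexity of Quadratically Regularized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite Markov decision processes (MDPs) with a quadratic penalty on the occupancy measure, the subproblem that operator splitting methods for constrained MDPs solve at every iteration. We ask how many Bellman backups, i.e., products with the transition matrix and its transpose, this subproblem requires. For a fixed discount factor, an ordinary MDP needs a number of backups that is independent of its size. We show that a regularized MDP with $S$ states and $A$ actions needs $\min\{S,(SA)^{1/4}\}$ backups at inverse-polynomial accuracy, up to logarithmic factors. The lower bound holds for all randomized algorithms, even those that can call an exact solver for ordinary MDPs. The matching algorithm converges linearly and makes no ergodicity or non-degeneracy assumption. It builds on a procedure that learns any stochastic matrix to normalized spectral error $\epsilon$ from about $\epsilon^{-2}$ products.

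## I. Introduction

Markov decision processes owe their tractability to dynamic programming (DP). For a discount factor $\gamma$, value iteration gains a digit of accuracy every $O(1/(1-\gamma))$ backups, however large the state space is [2]. The same is true when a convex regularizer is placed on the policy [3].

Grontas, Tsiamis and Lygeros [1] bring DP ideas to MDPs with convex constraints through the Douglas-Rachford algorithm. Their main subproblem carries a quadratic regularizer on the occupancy measure, and is therefore a Euclidean projection onto the occupancy polytope. They solve it by quadratically regularized policy iteration (QRPI), for which they prove R-linear convergence with an unspecified rate. For large problems they suggest an implementation that only multiplies by the transition matrix and its transpose. The same projection appears in apprenticeship learning, where semismooth Newton methods have recently been applied to it [4]. This raises the question of whether the regularized MDP is as cheap as an ordinary one and, if not, what it costs.

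Matrix-vector complexity is well understood for neighboring problems. Lower bounds for first-order methods on ordinary MDPs appear in [5]. For linear systems, [6], [7] give lower bounds against randomized algorithms in terms of the condition number. Closest to our work, Karmarkar, O'Carroll and Sidford [8] solve matrix games with $\tilde O(\epsilon^{-2/3})$ products by learning a model of the matrix while optimizing. This improves on mirror prox [9] and matches the deterministic lower bounds of [10]. None of these results determines the cost of the projection, for which we know of no earlier bound in terms of the problem size beyond the $S$ products that reveal the whole matrix. Heuristically, the relevant Lipschitz constant is $\sqrt{SA}$, so [9] suggests the exponent $1/2$ and [8] suggests $1/3$.

In this work, we show that the exponent is $1/4$. Our contributions are:

- We give an algorithm that computes the projection to high accuracy with $\tilde O((SA)^{1/4})$ backups. In comparison, QRPI can need $\Omega(S)$ iterations per digit.
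- We prove a matching lower bound for all randomized algorithms. It extends to the $\ell_2$-constrained MDPs of [1, Example 2], so it is not an artifact of splitting.
- We show that every stochastic matrix can be learned to normalized spectral error $\epsilon$ from $\tilde O(\epsilon^{-2})$ products. Work on matrix learning such as [11] assumes a structured family and measures error in the Frobenius norm.

Several tools are borrowed. From [8] we take the ideas of treating a learned model implicitly and of regularizing towards several past iterates. The correction step is that of [12]. The learning procedure combines an entropy decrement argument, as in [13], with filtering by matrix powers from robust statistics [14]. The lower bound uses the hidden random matrix method of [6] and a comparison of dimensions in the spirit of [15].

*Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|x\|_\omega^2:=\sum_i\omega_ix_i^2$. Minima, squares and $(\cdot)_+$ act entrywise. Entropy and relative entropy are denoted by $\mathrm{Ent}$ and $\mathrm{KL}$. If $p$ maximizes entropy over a convex set of distributions that contains $p'$, then [16]

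$$\max\Big\{\tfrac12\|p'-p\|_1^2,\ \|\sqrt{p'}-\sqrt p\|^2\Big\}\le \mathrm{KL}(p'\|p)\le \mathrm{Ent}(p)-\mathrm{Ent}(p').\tag{1}$$

## II. Preliminaries and Problem Formulation

### A. Quadratically Regularized MDPs

Consider an MDP with $S\ge2$ states, $A\ge2$ actions, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. Let $N:=SA$ and $H:=1/(1-\gamma)$, and index state-action pairs by $i$. The transition matrix $P\in\mathbb R^{N\times S}$ is row-stochastic, and $[\Xi V](s,a):=V(s)$. Define

$$M:=\Xi-\gamma P,\qquad e(d):=M^\top d-(1-\gamma)\rho .$$

The occupancy polytope is $\mathcal D:=\{d\ge0\mid e(d)=0\}$. After absorbing the linear cost into the target $w$, the subproblem [1, Eq. (8)] reads

$$d^\star:=\operatorname*{argmin}_{d\in\mathcal D}\ \tfrac12\|d-w\|^2 .\tag{2}$$

The point $d^\star$ is optimal for the ordinary MDP with cost $d^\star-w$. Let $V^\star$ be the unnormalized optimal value function of that MDP. Then the dual occupancy

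$$\varphi^\star:=d^\star-w-MV^\star\quad\text{satisfies}\quad\varphi^\star\ge0,\quad \langle\varphi^\star,d^\star\rangle=0.\tag{3}$$

### B. Access Model

A *backup* takes $(V,d)$ and returns $(PV,P^\top d)$. The algorithm knows all data except $P$. It computes with exact real numbers and is charged only for backups. Given an accuracy $\epsilon\in(0,1)$ and a failure probability $\zeta\in(0,1)$, the symbol $\tilde O$ hides a fixed polynomial in $H$ and $\log(NH(2+\|w\|_\infty)/(\epsilon\zeta))$.

We first record the cost of QRPI, each iteration of which also solves a linear system with matrix $M^\top M$.

**Proposition 1.** *For all $S,A,\gamma$ there is an instance on which the iterates of QRPI, started from $\varphi_0=0$, satisfy*

$$\|d_{\ell+1}-d^\star\|=(1-\vartheta)^\ell\|d_1-d^\star\|>0,\qquad\text{where }\ \vartheta\le \frac{4}{\gamma^2H^2S}.$$

## III. Algorithm Design

Let $K:=\lceil N^{1/4}\rceil$. The algorithm works in phases, each of which halves an error bound $r$. A phase spends $\tilde O(K)$ backups to learn the dynamics and $\tilde O(K)$ to locate $V^\star$. Each of these reduces the unknown part of the primal-dual coupling by a factor $\sqrt K$. The coupling drops from $\sqrt N$ to $\sqrt N/K\le K$, so $\tilde O(K)$ proximal steps complete the phase. Proofs for this and the previous section are given in Appendix A.

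### A. Centered Points

The main difficulty is that $V^\star$ depends on the optimal policy, about which the current iterate says nothing at states that it does not visit. We therefore keep an iterate that covers the optimal flow. Let $\mu(x):=(\Xi+\gamma P)^\top x$ and $a:=1/(4H)$. We call $x>0$ *$r$-centered* if

$$\mathrm{gap}(x):=\|x-d^\star\|^2+\langle\varphi^\star,x\rangle\le r^2,\tag{4a}$$

$$\textstyle\sum_i d^\star_i/x_i\le 3N,\tag{4b}$$

$$e(x)^\top U\le r+a\|U\|^2_{\mu(x)}\quad\text{whenever }\|U\|_\infty\le1.\tag{4c}$$

A phase starts from such a point and uses the weights

$$\theta:=Kr/N,\qquad\omega:=\min(x,\theta),\qquad\nu:=\mu(\omega).$$

Note that $0<\nu\le\mu(x)$ and $\|\nu\|_1\le2Kr$. Below, $\zeta'$ denotes $\zeta$ divided by twice the number of phases.

### B. Locating the Value Function

Let $\pi(\cdot|s)\propto x(s,\cdot)$. Let $R\in\mathbb R^{S\times N}$ map a cost to its unnormalized value function under $\pi$. Then $R$ is non-negative, its rows sum to $H$, and $RM=I$. Using value iteration, and measuring errors in the sup norm, we compute:

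1. $\bar V$ within $r$ of the optimal value function for the cost $x-w$, and $\underline\varphi:=(x-w-M\bar V-5Hr\mathbf 1)_+$;
2. $V_0$ within $r/N$ of $R(x-w-\underline\varphi)$;
3. $Rg$ within $1/N$, for $K\lceil\log_2(1/\zeta')\rceil$ independent random sign vectors $g$.

Let $\mathcal W$ be the span of the vectors from step 3. Define the seminorm $|V|:=\min_{W\in\mathcal W}\|V-W\|_\nu$.

**Lemma 1.** *If $x$ is $r$-centered then, with probability at least $1-\zeta'$,*

$$\|V^\star-V_0\|_\infty\le12H^2r,\qquad|V^\star-V_0|^2\le1000H^5r^3 .$$

The first bound alone would give the order $Kr^3$ in the second. We restrict the dual variable to the box $\mathcal B:=\{V\mid\|V-V_0\|_\infty\le B\}$, where $B:=13H^2r$.

### C. Learning the Dynamics

**Lemma 2.** *Let $\omega$ and $\nu\ge P^\top\omega$ be any positive weights, and let $q\ge1$. Using $q\cdot\mathrm{polylog}(N,q,\|\omega\|_1/\min_i\omega_i,1/\zeta')$ backups one can find, with probability at least $1-\zeta'$, a row-stochastic $\tilde P$ such that*

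$$\|(P-\tilde P)V\|_\omega\le q^{-1/2}\|V\|_\nu\quad\text{for all }V.\tag{5}$$

We apply Lemma 2 with the weights $(\gamma\omega,\nu)$ and $q=4K$, and we query $P$ on a basis of $\mathcal W$. Let $P_0$ be any row-stochastic matrix that agrees with $P$ on $\mathcal W$ and satisfies this instance of (5) in place of $P$. One exists, since $P$ qualifies. By the triangle inequality,

$$\gamma\|(P-P_0)V\|_\omega\le|V|/\sqrt K\quad\text{for all }V.\tag{6}$$

### D. Corrected Proximal Steps

For $z=(d,V)$ and $\tau:=r^2/(16N)$, define

$$F(z):=\big(d-w-\tau/d-MV,\ e(d)\big),\qquad \Theta(z):=\sum_i\frac{\theta}{\omega_i}h(d_i-x_i)+\frac{|V-V_0|^2}{2r}.$$

Here $\tau/d$ is taken entrywise and comes from a logarithmic barrier. The Huber function $h$ equals $y^2/2$ for $|y|\le r/K$ and continues linearly with matching slope. Let $J$ be the least positive integer such that

$$T:=2^J\ge16\eta\,(J+1006H^5),\qquad\text{where }\ \eta:=480H^2K(J+1)\sqrt{2+\ln S}.$$

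Then $T=\tilde O(K)$. We start from $z_0=(x,V_0)$ and write $\Delta z_t:=z_t-z_{t-1}$. For $j=0,\dots,J$ we keep the moving averages

$$m^j_0:=x,\qquad m_t^j:=m^j_{t-1}+\alpha_j(d_t-m^j_{t-1}),\qquad\alpha_j:=2^{-j}.$$

Step $t$ uses a model $P_t$, defined row by row. Let $t_i$ be the first time at which $|d_{t,i}-x_i|>r/K$. For $t\le t_i$, row $i$ of $P_t$ is that of $P_0$. For $t>t_i$, it is the maximum-entropy distribution $p_{t,i}$ subject to $p_{t,i}^\top V_l=[PV_l]_i$ for all $l<t$.

Set $E_t:=P-P_t$, $\xi_0:=0$, and

$$\xi_t:=\gamma\big(E_t\Delta V_t,\ -E_t^\top\Delta d_t\big),$$

$$g_t:=\nabla\Theta(z_t)-\nabla\Theta(z_{t-1})+\Big(\sum_j\alpha_j(d_t-m^j_{t-1}),\ 0\Big).$$

The next iterate $z_t\in\mathbb R^N_{>0}\times\mathcal B$ solves

$$\langle F(z_t)-\xi_t+\xi_{t-1}+\eta g_t,\ z_t-z\rangle\le0\quad\text{for all }z\in\mathbb R^N\times\mathcal B.\tag{7}$$

The difference $F(z_t)-\xi_t$ involves $P$ only through the backup at $z_{t-1}$. Hence (7) is the optimality condition of a known saddle-point problem. That problem is strongly convex with a barrier in $d$, and concave over a compact box in $V$, so it has a solution. One backup at $z_t$ then reveals $\xi_t$.

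### E. Overall Algorithm

> **Algorithm 1.**
>
> **Initialization:** $x\leftarrow\mathbf 1/N$, $r\leftarrow3H(1+\|w\|_\infty)$.
>
> **Repeat while $r>\epsilon$:**
> 1. Compute $V_0$, $\mathcal W$ and $P_0$ as in Sections III-B and III-C.
> 2. Perform (7) for $t=1,\dots,T$, and let $\hat d:=\frac1T\sum_{t=1}^Td_t$.
> 3. Update $x\leftarrow\frac18x+\frac78\hat d$ and $r\leftarrow r/2$.
>
> **Output:** $x$.

## IV. Complexity Analysis

The proofs for this section are given in Appendices B and C.

### A. Upper Bound

The spectral bound (6) controls the rows whose flow changes little. The moving averages limit the number of other rows, and these are learned during the run.

**Lemma 3.** *Let $x$ be $r$-centered and let (6) hold. For every $V\in\mathcal B$ and $z=(d^\star,V)$,*

$$\sum_{t=1}^T\langle F(z_t),z_t-z\rangle\le\eta\Big[\big(\tfrac J2+6\big)r^2+\frac{|V-V_0|^2}{2r}\Big].$$

**Proposition 2.** *For every MDP and every $w$, with probability at least $1-\zeta$, Algorithm 1 uses $\tilde O((SA)^{1/4})$ backups and returns $x>0$ with $\|x-d^\star\|\le\epsilon$.*

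The output also yields an accurate policy $\pi$, since its occupancy measure satisfies $\|d_\pi-x\|_1\le H\|e(x)\|_1\le2H\sqrt N\epsilon$.

### B. Lower Bound

**Proposition 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\epsilon=c_0\gamma(1-\gamma)N^{-5/2}$. Suppose that a randomized algorithm solves every instance of (2) with $\|w\|_\infty\le2$ to within $\epsilon$, with probability at least $2/3$. Then its worst-case number of backups is at least*

$$\Big\lfloor c_0\min\Big\{S,\ \Big(\frac{\gamma^2H^2SA}{\ln S}\Big)^{1/4}\Big\}\Big\rfloor .$$

*The same bound holds in each of the following cases:*

*(i) For the price of one backup, the algorithm may also obtain the optimal value function, an optimal policy and its occupancy measure for any cost of its choice.*

*(ii) The task is instead to find, within $\epsilon$, the minimizer of a linear cost over the intersection of $\mathcal D$ with a Euclidean ball centered at a given point of $\mathcal D$.*

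Since $S$ backups reveal $P$, Propositions 2 and 3 determine the complexity for fixed $\gamma$ as $\min\{S,(SA)^{1/4}\}$, up to logarithmic factors.

### C. Consequences for Operator Splitting

At outer iteration $k$ of the method in [1], run Algorithm 1 with accuracy $(k+2)^{-2}$ and failure probability $\zeta(k+2)^{-2}$. With probability at least $1-\zeta$ the errors are summable, so the convergence guarantee of [1, Prop. 2 and Sec. V] applies. Each outer iteration then costs $\tilde O((SA)^{1/4})$ backups. By Proposition 3, no inner solver improves this exponent in the worst case.

## V. Conclusion

We determined the backup complexity of quadratically regularized MDPs for a fixed discount factor. Unlike regularization of the policy, Euclidean regularization of the occupancy measure has a polynomial price, which is the fourth root of the number of state-action pairs.

The main limitation is that we count backups and not running time. Between backups, Algorithm 1 solves convex programs involving a dense model, so we make no claim of practical speed. We have also not optimized the dependence on $H$, and the two bounds do not match in this parameter.

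## Appendix

### A. Proofs of Sections II and III

*Proof of Proposition 1.* Let $\rho$ be uniform and let $s_0$ be absorbing. At every other state, action 1 stays put and the remaining actions lead to $s_0$. Let $\mathcal N$ be the set of these remaining pairs. Let $d^\star$ be the occupancy measure of the policy that plays action 1 away from $s_0$ and is uniform at $s_0$. Put $\varphi^\star:=N^{-3/2}\mathbf 1_{\mathcal N}$ and $w:=d^\star-\varphi^\star$. Then (3) holds with $V^\star=0$.

Let $\Pi$ be the orthogonal projector onto $\ker M^\top$. The updates [1, Eq. (13)] read

$$d_{\ell+1}=u_+,\qquad\varphi_{\ell+1}=(-u)_+,\qquad u:=d^\star+\Pi(\varphi_\ell-\varphi^\star)-\varphi_\ell .$$

Set $\vartheta:=\|\Pi\varphi^\star\|^2/\|\varphi^\star\|^2$. Since $\varphi^\star$ lies in neither $\operatorname{ran}M$ nor $\ker M^\top$, we have $0<\vartheta<1$. The vector $-M\mathbf 1_{s_0}$ equals $\gamma$ on $\mathcal N$, equals $\gamma-1$ on the pairs at $s_0$, and vanishes elsewhere. Comparing $\varphi^\star$ with a multiple of it gives

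$$\vartheta\le\frac{A(1-\gamma)^2}{\gamma^2(A-1)(S-1)}\le\frac4{\gamma^2H^2S}.$$

By symmetry, $\Pi\varphi^\star=\vartheta\varphi^\star$ on $\mathcal N$. Off $\mathcal N$ we have $|\Pi\varphi^\star|\le1/N\le d^\star$. By induction, $\varphi_\ell=(1-(1-\vartheta)^\ell)\varphi^\star$, and $d_{\ell+1}-d^\star$ is the restriction of $-(1-\vartheta)^\ell\Pi\varphi^\star$ to the complement of $\mathcal N$. The restriction of $\Pi\varphi^\star$ has squared norm $\vartheta(1-\vartheta)\|\varphi^\star\|^2>0$. ∎

*Proof of Lemma 1.* Optimal values are $H$-Lipschitz in the cost, so $\|\bar V-V^\star\|_\infty\le2Hr$. Hence $x-w-M\bar V$ is within $5Hr$ of $\varphi^\star$ in the sup norm. It follows that $\psi:=\varphi^\star-\underline\varphi$ satisfies $0\le\psi\le\min(\varphi^\star,10Hr)$. With $\delta:=d^\star-x$, applying $R$ to (3) gives

$$V^\star=R(x-w-\underline\varphi)+R\delta-R\psi .\tag{8}$$

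The first claim follows, since $r+Hr+10H^2r\le12H^2r$.

Next we bound $R\psi$. Let $u:=\psi/(10H^2r)$ and $U:=Ru\in[0,1]^S$. By (4a), $\langle x,u\rangle\le r/10$. Write $u_\pi$ and $P_\pi$ for averages over actions under $\pi$. From $U=u_\pi+\gamma P_\pi U$ and Jensen's inequality,

$$U^2\le\gamma^2P_\pi U^2+2u_\pi .$$

Define $Z_{\rm out}:=x^\top\Xi U^2$ and $Z_{\rm in}:=\gamma x^\top PU^2$. Their sum is $Z:=\|U\|^2_{\mu(x)}$. Weighting the last inequality by $\Xi^\top x$ gives $Z_{\rm out}\le\gamma Z_{\rm in}+r/5$, and therefore

$$Z_{\rm in}-Z_{\rm out}\ge\frac{Z}{2H}-\frac{2r}5 .$$

On the other hand, (4c) applied to $-U^2$, together with $U^4\le U^2$, gives

$$Z_{\rm in}-Z_{\rm out}\le-e(x)^\top U^2\le r+\frac{Z}{4H}.$$

Thus $Z\le6Hr$, and $\|R\psi\|_\nu^2\le600H^5r^3$.

Finally we bound $|R\delta|$. For a batch of $K$ sign vectors, let $\hat\delta:=\frac1K\sum_jg_jg_j^\top\delta$. This estimator is unbiased, and each row of $R$ has norm at most $H$. Hence each entry of $R(\hat\delta-\delta)$ has second moment at most $3H^2r^2/K$, so

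$$\mathbb E\|R(\hat\delta-\delta)\|_\nu^2\le6H^2r^3 .$$

By Markov's inequality, with probability at least $1-\zeta'$ some batch has squared error at most $12H^2r^3$. The evaluation errors in steps 2 and 3 total at most $2r/\sqrt N$ in the sup norm, and so at most $\sqrt8\,r^{3/2}$ in $\|\cdot\|_\nu$. The second claim follows from (8) and $(\sqrt{600}+\sqrt{12}+\sqrt8)^2\le1000$. ∎

*Proof of Lemma 2.* Let $L:=1+\log_2(\|\omega\|_1/\min_i\omega_i)$ and $\beta:=1/(qL)$. Given a set $\mathcal I$ of rows with total weight $\omega(\mathcal I)$, we will find a model for a subset carrying at least half of this weight, with squared error at most $\beta\|V\|_\nu^2$. We then fix these rows and recurse on the others. There are at most $L$ levels, and adding their squared errors gives (5).

From now on, restrict all matrices to $\mathcal I$ and let $\Omega:=\operatorname{diag}(\omega)$. We keep a list of linear constraints satisfied by $P$, starting with $\tilde P^\top\omega=P^\top\omega$. The model $\tilde P$ maximizes $\sum_i\omega_i\mathrm{Ent}(\tilde P_i)$ over the row-stochastic matrices that satisfy them. Let

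$$\mathsf E:=\Omega^{1/2}(P-\tilde P)\operatorname{diag}(\nu)^{-1/2}.$$

By Jensen's inequality, $\|\mathsf E\|\le2$. Put $p:=\lceil\log_2N\rceil$ and $\Gamma:=2\log_2\big(8N(4/\beta)^{2p}\big)$.

Start with $\mathcal J=\mathcal I$ and repeat the following round. Let $C:=\mathsf E_{\mathcal J}\mathsf E_{\mathcal J}^\top$, where $\mathsf E_{\mathcal J}$ consists of the rows in $\mathcal J$. Draw a fresh matrix $G$ with $m$ columns and independent $\mathcal N(0,1/m)$ entries. Compute $Y:=C^pG$ with $O(pm)$ backups, and set $\phi:=\|Y\|_F^2$.

For a logarithmic $m$, $\chi^2$ concentration and a union bound show the following with probability at least $1-\zeta'$: in all rounds, $G$ preserves the squared norm of every row of $C^p$ and of $C^{p-1/2}$ within a factor 2. In particular, $\phi$ is within a factor 2 of $\operatorname{tr}C^{2p}$. Define

$$\mathcal J':=\{i\in\mathcal J\mid\|Y_i\|^2\le\Gamma\phi\,\omega_i/\omega(\mathcal I)\},$$

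and let $Z$ be $Y$ with the rows outside $\mathcal J'$ set to zero. Note that $\omega(\mathcal J\setminus\mathcal J')\le\omega(\mathcal I)/\Gamma$. We take the first of three cases that applies.

*Accept, if $2\phi\le\beta^{2p}$.* Then $\|\mathsf E_{\mathcal J}\|^2\le\beta$, and we return $\mathcal J$.

*Shrink, if $\|Z\|_F^2\le\phi/8$.* Replace $\mathcal J$ by $\mathcal J'$. Let $C'$ be the corresponding principal submatrix of $C$. Jensen's inequality in an eigenbasis of $C'$ gives

$$\operatorname{tr}(C')^{2p}\le\sum_{i\in\mathcal J'}[C^{2p}]_{ii}\le\phi/4\le\tfrac12\operatorname{tr}C^{2p}.$$

The trace starts at no more than $N4^{2p}$, and it exceeds $\beta^{2p}/4$ before every shrink. So there are at most $\Gamma/2$ consecutive shrinks, and $\omega(\mathcal J)\ge\omega(\mathcal I)/2$ throughout.

*Update, otherwise.* We have $\phi/8\le\|Z\|_F^2=\langle C^{1/2}Z,C^{p-1/2}G\rangle$. By Hölder's inequality and $2\phi>\beta^{2p}$,

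$$\operatorname{tr}C^{2p-1}\le N^{1/(2p)}(2\phi)^{1-1/(2p)}\le2\sqrt2\,\phi/\beta .$$

Pad $Z$ with zero rows outside $\mathcal J$. The Cauchy-Schwarz inequality then gives

$$\|\mathsf E^\top Z\|_F^2\ge\frac{\phi^2}{128\operatorname{tr}C^{2p-1}}\ge\frac{\phi\beta}{400}.$$

Using $m$ backups, add the constraints $\tilde P^\top\Omega^{1/2}Z=P^\top\Omega^{1/2}Z$, and reset $\mathcal J$ to $\mathcal I$. Let $P'$ be the new model. The row bound on $Z$ gives the first inequality below. The second follows from Cauchy-Schwarz and $(P'+\tilde P)^\top\omega\le2\nu$:

$$\|\mathsf E^\top Z\|_F^2\le\frac{\Gamma\phi}{\omega(\mathcal I)}\sum_s\frac1{\nu_s}\Big(\sum_i\omega_i|P'_{is}-\tilde P_{is}|\Big)^2\le\frac{4\Gamma\phi}{\omega(\mathcal I)}\sum_i\omega_i\Big\|\sqrt{P'_i}-\sqrt{\tilde P_i}\Big\|^2 .$$

Apply (1) to the joint distributions $\omega_i\tilde P_{is}/\omega(\mathcal I)$ and $\omega_iP'_{is}/\omega(\mathcal I)$. It shows that the weighted entropy drops by at least $\beta\,\omega(\mathcal I)/(1600\Gamma)$. This entropy lies in $[0,\omega(\mathcal I)\ln S]$, so there are at most $1600\Gamma\ln S/\beta$ updates per level. The total number of rounds is $O(qL^2\Gamma^2\ln S)$. ∎

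### B. Proofs of the Upper Bound

*Proof of Lemma 3.* For the analysis only, set $z_{T+1}:=z$, and extend the definitions of $t_i$ and $p_{t,i}$ accordingly. Put $t_i=\infty$ if coordinate $i$ never crosses the threshold. Let $D_t$ be the Bregman divergence of $\Theta$ from $z_{t-1}$ to $z_t$, and define

$$Q:=\sum_{j=0}^J\sum_{t=1}^T\alpha_j\|d_t-m^j_{t-1}\|^2 .$$

*Step 1: telescoping.* Expanding squares gives

$$2\alpha_j\langle d_t-m^j_{t-1},d_t-d^\star\rangle\ge\|m^j_t-d^\star\|^2-\|m^j_{t-1}-d^\star\|^2+\alpha_j\|d_t-m^j_{t-1}\|^2 .$$

Sum (7) over $t$, and use this inequality and the three-point identity for $\Theta$. We obtain

$$\sum_{t=1}^T\langle F(z_t),z_t-z\rangle\le\mathrm{Err}+\eta\Big[\Theta(z)-\sum_{t=1}^{T+1}D_t-\frac Q2+\frac{J+1}2r^2\Big].\tag{9}$$

Here $\mathrm{Err}:=-\sum_{t=1}^T\langle\xi_t,\Delta z_{t+1}\rangle$, so that

$$\mathrm{Err}\le\gamma\sum_{t=1}^T\sum_i\Big(|\Delta d_{t+1,i}|\,|E_{t,i}\Delta V_t|+|\Delta d_{t,i}|\,|E_{t,i}\Delta V_{t+1}|\Big).\tag{10}$$

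Consider the terms of $\Theta(z)$. If $x_i\ge\theta$, term $i$ is at most $(d_i^\star-x_i)^2/2$. Otherwise it is at most

$$\frac\theta{x_i}\cdot\frac rK\,(d^\star_i+x_i)=\frac{r^2}N\Big(\frac{d_i^\star}{x_i}+1\Big).$$

By (4a) and (4b), $\Theta(z)\le5r^2+|V-V_0|^2/(2r)$.

*Step 2: few coordinates move far.* Fix a coordinate and a scale $j$. Let $y_t:=d_t-m^j_{t-1}$ and $Q_j:=\alpha_j\sum_ty_t^2$ in this coordinate. For $j<J$, the difference $u_t:=m^j_t-m^{j+1}_t$ satisfies $u_0=0$ and

$$u_t=(1-\alpha_j/2)u_{t-1}+(\alpha_j/2)y_t .$$

By convexity, $u_t^2\le u_{t-1}^2+\alpha_jy_t^2/2$, and so $u_t^2\le Q_j$. For $j=J$, Cauchy-Schwarz and $\alpha_JT=1$ give $(m^J_t-x)^2\le Q_J$. Since $m^0_t=d_t$, summing over scales and coordinates yields

$$\sum_i\max_{t\le T+1}(d_{t,i}-x_i)^2\le Y:=(J+1)Q+r^2 .$$

Hence at most $K^2Y/r^2$ coordinates have $t_i<\infty$. Moreover, $\sum_{t\le T+1}\|\Delta d_t\|^2\le Q+4Y\le5Y$.

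*Step 3: terms of (10) with $t\le t_i-2$.* For these terms, row $i$ of $E_t$ is that of $P-P_0$. Also, coordinate $i$ lies in the quadratic region of $h$ at times $t-1$, $t$ and $t+1$. Summing over such $i$, for $l\in\{t,t+1\}$ we have

$$\sum_i\Delta d_{l,i}^2/\omega_i\le2D_l/\theta,\qquad|\Delta V_l|^2\le2rD_l .$$

Note that $r/(\theta K)=N/K^2\le K^2$. By Cauchy-Schwarz and (6), each of the two products in (10) contributes at most $2K\sqrt{D_tD_{t+1}}$ at time $t$. The total is at most $4K\sum_tD_t\le\eta\sum_tD_t$.

*Step 4: terms of (10) with $t\ge t_i-1$.* Let $l$ be $t$ throughout or $t+1$ throughout. For $t\in\{t_i-1,t_i\}$ we use $|E_{t,i}\Delta V_l|\le4B$. For $t>t_i$, the distribution $p_{t+2,i}$ agrees with row $i$ of $P$ on $V_{t-1}$, $V_t$ and $V_{t+1}$. So by (1),

$$|E_{t,i}\Delta V_l|^2=|(p_{t+2,i}-p_{t,i})^\top\Delta V_l|^2\le8B^2\big(\mathrm{Ent}(p_{t,i})-\mathrm{Ent}(p_{t+2,i})\big).$$

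Therefore $\sum_{t\ge t_i-1}|E_{t,i}\Delta V_l|^2\le16B^2(2+\ln S)$ for each $i$. By Cauchy-Schwarz and Step 2, these terms total at most

$$2\sqrt{5Y}\cdot4B\sqrt{2+\ln S}\cdot\frac{K\sqrt Y}r\le\frac{\eta Y}{2(J+1)}\le\frac\eta2(Q+r^2).$$

Substituting Steps 3 and 4 into (9) proves the claim. ∎

*Proof of Proposition 2.* The initial point is $r$-centered. Indeed, $\|x-d^\star\|^2\le2$ and $\|\varphi^\star\|_\infty\le r$, so $\mathrm{gap}(x)\le2+r\le r^2$. Also $\sum_id^\star_i/x_i=N$ and $\|e(x)\|_1\le2$.

Suppose that $x$ is $r$-centered and that the events of Lemmas 1 and 2 occur. For $\|U\|_\infty\le1$, take $V:=V^\star-rU\in\mathcal B$ and $z=(d^\star,V)$. Using (3) and $M^\top(d_t-d^\star)=e(d_t)$,

$$\langle F(z_t),z_t-z\rangle=\mathrm{gap}(d_t)+\tau\sum_i\frac{d_i^\star}{d_{t,i}}-\tau N+r\,e(d_t)^\top U .$$

The right-hand side is convex in $d_t$. By Lemma 1,

$$\frac{|V-V_0|^2}{2r}\le1000H^5r^2+r\|U\|^2_{\mu(x)}.$$

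Lemma 3, Jensen's inequality and the choice of $T$ now give

$$\mathrm{gap}(\hat d)+\tau\sum_i\frac{d_i^\star}{\hat d_i}+r\,e(\hat d)^\top U\le\frac{r^2}8+\frac{ar}{16}\|U\|^2_{\mu(x)} .\tag{11}$$

Let $x^+:=\frac18x+\frac78\hat d$. Taking $U=0$ in (11) yields $\mathrm{gap}(\hat d)\le r^2/8$ and $\sum_id_i^\star/\hat d_i\le2N$. Hence $\mathrm{gap}(x^+)\le r^2/4$ and $\sum_id^\star_i/x_i^+\le3N$.

Applying (4c) to $U/2$ gives $e(x)^\top U\le2r+\frac a2\|U\|^2_{\mu(x)}$. Combining this with (11) and $\mu(x^+)\ge\mu(x)/8$,

$$e(x^+)^\top U\le\frac r4+\frac r8+\frac a8\|U\|^2_{\mu(x)}\le\frac r2+a\|U\|^2_{\mu(x^+)} .$$

Thus $x^+$ is $(r/2)$-centered, and the output is $\epsilon$-accurate by (4a).

There are $\tilde O(1)$ phases, and each shrinks $\min_ix_i$ by a factor of at most 8. So $\log(\|\omega\|_1/\min_i\omega_i)=\tilde O(1)$, and every phase uses $\tilde O(K)$ backups. A union bound over the phases completes the proof. ∎

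### C. Proofs of the Lower Bound

**Lemma 4.** *Let $n$ be sufficiently large, and let $X\in\mathbb R^{n\times(n-1)}$ have independent standard Gaussian entries. Suppose that an algorithm makes at most $n/100$ products with $X$ or $X^\top$ and outputs a unit vector $y$. Then $\|X^\top y\|\le1/(100\sqrt n)$ with probability at most $1/10$.*

*Proof.* Fix the algorithm's randomness and append the query $X^\top y$. We may assume that each query is a unit vector orthogonal to the earlier queries on the same side.

We simulate the answers using a square Gaussian matrix $X'\in\mathbb R^{n\times n}$. Let $\mathcal Z\subseteq\mathbb R^{n-1}$ be the span of the queries to $X$ and the answers from $X^\top$ so far. The simulator keeps a linear isometry $\iota:\mathcal Z\to\mathbb R^n$ and responds as follows.

- For a query $Xz$, it extends $\iota$ to $z$ by a fixed rule and answers $X'\iota z$.
- For a query $X^\top y'$, it writes $X'^\top y'=\iota z+v$ with $z\in\mathcal Z$ and $v\perp\iota\mathcal Z$. It draws a uniform unit vector $u\perp\mathcal Z$, sets $\iota u:=v/\|v\|$, and answers $z+\|v\|u$.

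Given the past, the block of a Gaussian matrix orthogonal to the queries on both sides is a fresh Gaussian matrix. So real and simulated answers have the same conditional law, with one exception. The component of $X^\top y'$ orthogonal to $\mathcal Z$ has squared length $\chi^2_m$ in reality and $\chi^2_{m+1}$ in the simulation, where $m=n-1-\dim\mathcal Z$.

With $\Psi$ the digamma function, Taylor's theorem gives

$$\mathrm{KL}(\chi^2_m\|\chi^2_{m+1})=\ln\frac{\Gamma(\frac{m+1}2)}{\Gamma(\frac m2)}-\tfrac12\Psi(\tfrac m2)\le\tfrac18\Psi'(\tfrac m2)\le\frac1{4(m-2)}\le\frac1{2n}.$$

By the chain rule and Pinsker's inequality, the two transcripts are within $0.06$ in total variation.

In the simulation, the value obtained for $\|X^\top y\|$ is $\|X'^\top y\|\ge\sigma_{\min}(X')$. Finally, $\Pr[\sigma_{\min}(X')\le t/\sqrt n]\le2.35\,t$ for all $t>0$ [17, Th. 3.3]. Taking $t=1/100$ proves the claim. ∎

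*Proof of Proposition 3.* Let

$$n:=\big\lfloor c_1\min\{S,(\gamma^2H^2N/\ln S)^{1/4}\}\big\rfloor$$

for a small constant $c_1\le1/4$. By taking $c_0\ll c_1$, we may assume that $n$ is large. Draw $X$ as in Lemma 4 and let $\beta^2:=2\ln(200S^2)$. With probability at least $0.99$, all $|X_{lj}|\le\beta$.

*The instance.* There are $n$ classes of $g:=\lfloor S/(2n)\rfloor$ source states each, and $\rho$ is uniform on the sources. There are also absorbing states $j^+$ and $j^-$ for $j=1,\dots,n-1$. Any remaining states are unreachable and carry no flow.

Each source has $A':=2\lfloor A/2\rfloor$ *main* actions, half with sign $\varsigma=+1$ and half with sign $\varsigma=-1$. From class $l$, a main action leads to $j^\pm$ with probability

$$\frac{1\pm\varsigma X_{lj}/\beta}{2(n-1)}.$$

Each absorbing state has one main action. Every other action copies a main action of its state.

A backup can be simulated with one product by $X$ and one by $X^\top$. The same holds for the solver in (i): the values of the absorbing states are known from the cost, one product gives the optimal actions, and one gives the occupancy measure.

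*The solution.* Let $x^0$ be the occupancy measure of the policy that is uniform on main actions. It does not depend on $X$, and it is at least $\alpha:=\gamma(1-\gamma)/N$ on main pairs.

For $y\in\mathbb R^n$, let $Ly$ equal $\varsigma y_l/\sqrt{gA'}$ on the main source pairs of class $l$, and zero elsewhere. Then $L$ is an isometry. Adding $Ly$ to the source flows changes the flows at the absorbing states by a vector of squared norm $\kappa\|X^\top y\|^2$, where

$$\kappa:=\frac{\gamma^2H^2gA'}{2(n-1)^2\beta^2}\ge\frac{\gamma^2H^2N}{16n^3\beta^2}.$$

Thus $\kappa\ge C_1n$, where the constant $C_1\ge1$ is as large as we wish if $c_1$ is small.

Let $\mathbf e_1$ be the first basis vector. Set $w:=x^0+\alpha L\mathbf e_1$ on main pairs and $w:=-1$ elsewhere. Project $w$ onto the affine set of vectors that are supported on main pairs and satisfy $e(d)=0$. The result is within $\alpha$ of $x^0$, and so it is non-negative. Its multiplier $V$ satisfies $|MV|\le\alpha$ on main pairs, hence $w+MV\le0$ on their copies. These are the optimality conditions of (2), so the projection is $d^\star$.

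By symmetry, the source part of $d^\star-x^0$ is $\alpha Ly^\star$, where

$$y^\star=\operatorname*{argmin}_y\ \|y-\mathbf e_1\|^2+\kappa\|X^\top y\|^2=(I+\kappa XX^\top)^{-1}\mathbf e_1 .$$

An $\epsilon$-accurate output therefore yields $\hat y$ with $\|\hat y-y^\star\|\le\epsilon/\alpha\le c_0n^{-3/2}$.

*The reduction.* Let $\tilde X$ consist of $n-2$ columns of $X$. The inverse Wishart mean gives $\mathbb E\operatorname{tr}(\tilde X^\top\tilde X)^{-1}=n-2$. Hence

$$\mathbb E\,y^\star_1=\frac1n\,\mathbb E\operatorname{tr}(I+\kappa XX^\top)^{-1}\le\frac1n\Big(2+\frac{n-2}\kappa\Big)\le\frac3n .$$

Moreover, $\kappa\|X^\top y^\star\|^2+\|y^\star\|^2=y_1^\star$. A randomly signed unit null vector $u$ of $X^\top$ is uniform on the sphere, and $u^\top y^\star=u_1$. So, for an absolute constant $c_2>0$, each of the following holds with probability at least $0.99$:

$$\|X^\top y^\star\|\le\frac{\sqrt{300/C_1}}n,\qquad\|y^\star\|\ge\frac{c_2}{\sqrt n},\qquad\|X\|\le3\sqrt n .$$

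When all these events occur and the algorithm succeeds,

$$\frac{\|X^\top\hat y\|}{\|\hat y\|}\le\frac{\sqrt{300/C_1}+3c_0}{(c_2-c_0)\sqrt n}\le\frac1{100\sqrt n},$$

provided that $C_1$ is large and $c_0$ is small. This has probability at least $2/3-0.04$. By Lemma 4, the algorithm must use more than $n/200$ backups. This proves the main claim and (i).

*Part (ii).* Take the cost $x^0-w$ and the ball of radius $\alpha$ around $x^0$. Let $\lambda:=\alpha/\|d^\star-x^0\|\ge1$ and $d':=x^0+\lambda(d^\star-x^0)$. Then $d'\ge0$. Scaling the multipliers by $\lambda$ shows that $d'$ is the unique minimizer over $\mathcal D$ of

$$\lambda\langle x^0-w,d\rangle+\tfrac12\|d-x^0\|^2 .$$

Since $d'$ lies on the boundary of the ball, it is the unique solution of the constrained problem. An $\epsilon$-approximation of $d'$ yields $\hat y$ with $\|\hat y/\lambda-y^\star\|\le\epsilon/\alpha$. The ratio $\|X^\top\hat y\|/\|\hat y\|$ does not depend on $\lambda$, so the same reduction applies. ∎
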